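\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dC}{\dot{\mathbb{C}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\ind}{{\rm 1\!I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Exact Strong Laws and Phase Transitions for the Tail Empirical Copula Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

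\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the exact almost sure size of the error in the linear approximation of the empirical copula process on pavements $[0,k_n/n]^d$ that shrink to the origin. For independent margins, we obtain the rate and the constant in every dimension and for every sequence with $k_n\uparrow$, $k_n/n\downarrow0$ and $k_n/\log\log n\to\infty$. When $d=2$, the Bahadur--Kiefer behavior breaks down at $k_n\approx n^{2/3}$. Between $n^{1/2}$ and $n^{2/3}$, the upper limit of $n^{1/2}$ times the error is an integer given by a series test. Below $n^{1/2}$, a law of the iterated logarithm holds. Dependent margins are also treated.\\
{\small{\bf AMS Subject Classifications}: Primary 60F15; secondary 62G30; 62G32; 62H05.}\\
{\small{\bf Keywords}: Tail empirical copula process; Bahadur--Kiefer representation; Strong laws; Poisson deviations; Series test.}
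\end{abstract}

\section{Introduction}
Let $\{X_i:i\ge1\}$ be independent copies of a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions [df] $F_1,\dots,F_d$. Its copula $\C$ is the df of $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$. Write $\T_n$ for the empirical df of $U_1,\dots,U_n$, $\T_{nj}$ for its margins, and $Q_{nj}(s)=\inf\{x\ge0:\T_{nj}(x)\ge s\}$. The empirical copula of \cite{D79} and the empirical copula process are
\[
\C_n(u):=\T_n(Q_{n1}(u_1),\dots,Q_{nd}(u_d)),\qquad \G_n:=n^{1/2}(\C_n-\C).
\]
With $\alpha_n=n^{1/2}(\T_n-\C)$ and $\alpha_{nj}(s)=n^{1/2}(\T_{nj}(s)-s)$, the linear approximation of $\G_n$ is
\[
\alpha_{n;0}(u):=\alpha_n(u)-\sum_{j=1}^d\dC_j(u)\alpha_{nj}(u_j).
\]
Here $\dC_j=\partial\C/\partial u_j$. Its value for $u_j\in\{0,1\}$ is immaterial and is taken to be $0$.

Set $\log_2n=\log\log n$. On the whole cube, $\G_n-\alpha_{n;0}$ is almost surely of order at most $n^{-1/4}(\log n)^{1/2}(\log_2n)^{1/4}$. This goes back to \cite{St84}; see \cite{DPY} for independent margins, \cite{Se12} for weak smoothness conditions, and \cite{BP} for growing dimension. \cite{D09} extended the strong limit law of \cite{K70} to the empirical copula process with independent margins.

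Less is known in the tail. Let $\{k_n\}$ satisfy
\begin{description}
\item[(H.1)] $0<k_n\le n$;
\item[(H.2)] $k_n$ is nondecreasing;
\item[(H.3)] $t_n:=k_n/n\searrow\gamma\in[0,1]$;
\item[(H.4)] $k_n/\log_2n\to\infty$.
\end{description}
The object of this paper is the error on the pavement $[0,t_n]^d$, measured in numbers of observations:
\begin{equation}
\Delta_n:=n^{1/2}\sup_{u\in[0,t_n]^d}|\G_n(u)-\alpha_{n;0}(u)|.
\end{equation}
Using the univariate results of \cite{EM88}, \citet[Theorem 2.1]{BZ} showed that, for $d=2$, independent margins and $\gamma>0$, almost surely,
\begin{equation}\label{BZ}
\limsup_{n\to\infty}\frac{\Delta_n}{k_n^{1/4}(\log n)^{1/2}(\log_2n)^{1/4}}\le
\begin{cases}(3\cdot2^{-1/4}+2^{5/4}\gamma)(1-\gamma)^{1/4},&\gamma\le1/2,\\
(3\cdot2^{-3/4}+2^{3/4}\gamma)\gamma^{-1/4},&\gamma>1/2.\end{cases}
\end{equation}
Their theorem leaves out $\gamma=0$, the only case in which the pavement shrinks to the origin. For the closely related empirical stable tail dependence function, \cite{BCEV} recently gave finite sample upper bounds on the linearization error. We know of no exact result when $\gamma=0$.

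We settle this case for independent margins, for all $d\ge2$ and all sequences satisfying (H.1)--(H.4). The answer cannot be guessed from \eqref{BZ}. The error comes from the observations in $d$ thin slabs lying between the true and the empirical quantiles. As $k_n$ decreases, the slab counts are first approximately Gaussian, then Poisson, then bounded, and finally zero. Already in the Gaussian range, for $d=2$, the true order is smaller than the norming in \eqref{BZ} by the factor $(k_n/n)^{1/2}$.

Several ideas are borrowed. Lower bounds from many disjoint quantile intervals are classical in dimension one \citep{K70,DM90,E96}, and \cite{AC} uses slabs in a similar way for directional quantiles. The passage from Gaussian to Poisson norming is known for the oscillation modulus of the uniform empirical process \citep{MSW}. Conditioning on one margin is the device of \cite{B74}.

In \S\ref{s21} we fix notation. The main result is stated and proved in \S\ref{s22}. Dependent margins are considered in \S\ref{s23}. In \S\ref{s24} we make the bivariate results explicit and, as a by-product, evaluate the left side of \eqref{BZ}.

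\section{Behavior of the remainder on shrinking pavements}
\subsection{Slab counts and norming functions}\label{s21}
We often drop the index $n$, and write $L=\log k_n$, $|u|=\max_j|u_j|$ and $\one=(1,\dots,1)$. The vector $w$ with $j$th coordinate replaced by $s$ is $(s,w_{-j})$. The letter $K$ denotes nonrandom positive constants which may change from line to line. Inequalities are meant for large $n$. By (H.2) and (H.3), $k_N/k_n$ and $t_n/t_N$ lie in $[1,N/n]$ when $n\le N$.

Put $D_j(s)=D_{nj}(s):=n(s-\T_{nj}(s))$ and $R_n:=n^{1/2}(\G_n-\alpha_{n;0})$. Let $I_j(s)$ be the interval with endpoints $s$ and $Q_j(s)$, open on the left and closed on the right, and let $e_j(s)$ be the sign of $Q_j(s)-s$. Almost surely there are no ties, so $n\T_{nj}(Q_j(s))=\lceil ns\rceil$. Hence
\begin{equation}\label{count}
e_j(s)\,\#\{i\le n:U_{ij}\in I_j(s)\}=\lceil D_j(s)\rceil,\qquad n|I_j(s)|\le|D_j(Q_j(s))|+1.
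\end{equation}
Define the slabs and their signed counts by
\begin{align*}
B_j(I,w)&:=\{x\in(0,1]^d:x_j\in I,\ x_l\le w_l\text{ for }l\ne j\},\\
S_j(w)&:=e_j(w_j)\,\#\{i\le n:U_i\in B_j(I_j(w_j),w)\}.
\end{align*}
Let $u^j=(Q_1(u_1),\dots,Q_{j-1}(u_{j-1}),u_j,\dots,u_d)$. Changing one coordinate at a time gives
\begin{equation}\label{tel}
n\{\C_n(u)-\T_n(u)\}=\sum_{j}S_j(u^j),\qquad
R_n(u)=\sum_{j}\{S_j(u^j)-\dC_j(u)D_j(u_j)\}.
\end{equation}

Let $h(x)=(1+x)\log(1+x)-x$, and let $h^{-1}$ be its inverse on $[0,\infty)$. Set
\[
\psi(V,y):=Vh^{-1}(y/V),\qquad\psi(0,y):=0,\qquad\psi_n(V):=\psi(V,\tfrac12\log k_n).
\]
Since $h^{-1}$ is concave and increasing, $\psi$ is concave, homogeneous of degree one and nondecreasing in each variable. In particular, $\psi_n$ is subadditive. We shall use the standard bounds
\begin{equation}\label{psi}
\sqrt{2Vy}\le\psi(V,y)\le\sqrt{2Vy}+y,\qquad Vh(x/V)\ge x\log\frac{x}{eV}.
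\end{equation}

\subsection{Asymptotic theory}\label{s22}
Three known results are needed. The first is the maximal form of Bennett's inequality; see \cite{F75}.

\medskip\noindent{\bf Fact 1.} If $\xi_i$ are independent, identically distributed and centered, with $|\xi_i|\le1$ and $N\EE\xi_1^2\le V$, then $\PP(\max_{n\le N}|\xi_1+\dots+\xi_n|>\psi(V,y))\le2e^{-y}$ for $y>0$.

\medskip The second is due to \cite{F71} for $\gamma>0$ and to \cite{M88} for $\gamma=0$.

\medskip\noindent{\bf Fact 2.} Under (H.1)--(H.4), the functions $Y_{nj}(x):=(2k_n\log_2n)^{-1/2}D_{nj}(t_nx)$, $0\le x\le1$, form almost surely a relatively compact sequence for the sup-norm. Every limit point $f$ satisfies $f(0)=0$ and $|f(x)-f(y)|\le|x-y|^{1/2}$.

\medskip The third is an inequality of Alfers and Dinges, proved in full by \cite{ZS}. Let $\Phi$ be the standard normal df.

\medskip\noindent{\bf Fact 3.} Let $X$ be binomial with parameters $m$ and $q\in(0,1)$. If $x>0$ and $mq+x$ is an integer smaller than $m$, then
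\[
\PP(X\ge mq+x)\ge1-\Phi(\sqrt{2H}),\qquad H=mq\,h\Big(\frac{x}{mq}\Big)+m(1-q)\,h\Big(\frac{-x}{m(1-q)}\Big).
\]

To state the main result, set, for $\m=(m_1,\dots,m_d)\in\{0,1,2,\dots\}^d$,
\[
\mu_n:=t_n^{d-1}k_n^{1/2},\qquad\lambda_n:=\mu_n\Big(\frac2d\log_2n\Big)^{1/2},\qquad z_n(\m):=\prod_{j=1}^d\min\big(1,k_n^{1/2}\mu_n^{m_j}\big).
\]

\begin{theorem}\label{main}
Assume that the margins are independent and that {\rm(H.1)--(H.4)} hold with $\gamma=0$. Let $\bar a=\limsup_n\log k_n/\log n$ and $a_d=(2d-2)/(2d-1)$. The following hold almost surely.
\begin{description}
\item[(i)] If $\bar a\ge a_d$, then
\[
\limsup_{n\to\infty}\Delta_n/\psi_n(\lambda_n)=d.
\]
\item[(ii)] If $\bar a<a_d$ and $\sum_nt_n^d=\infty$, then
\[
\limsup_{n\to\infty}\Delta_n=M:=\max\Big\{m_1+\dots+m_d:\ \sum_n\frac{z_n(\m)}n=\infty\Big\},
\]
and $M$ is a finite positive integer.
\item[(iii)] If $\sum_nt_n^d<\infty$, then
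\[
\limsup_{n\to\infty}\Delta_n/\lambda_n=d.
\]
\end{description}
\end{theorem}

Every admissible sequence falls under exactly one case, since $\sum t_n^d<\infty$ implies $nt_n^d\to0$ and so $\bar a\le1-1/d<a_d$.

We prepare the proof with two lemmas and a proposition. They are stated for general $\C$ and $\gamma$, in view of \S\ref{s23}. Call a set $\mathcal N$ of integers \emph{rich} if, for infinitely many $N$, it contains all the integers of $[N,N^{1+1/\log_2N}]$. Write $Y_n(x)=(Y_{nj}(x_j))_{j\le d}$.

\begin{lemma}\label{lil}
Assume {\rm(H.1)--(H.4)}. Fix $x\in[0,1]^d$ and a rich set $\mathcal N$. Suppose that the covariance matrix of $(t_n^{-1/2}\ind\{U_{1j}\le t_nx_j\})_{j\le d}$ converges to $\Sigma(x)$, and let $\mathcal K(x)$ be the image of the Euclidean unit ball under $\Sigma(x)^{1/2}$. Almost surely, all limit points of $Y_n(x)$ lie in $\mathcal K(x)$, and every extreme point of $\mathcal K(x)$ is a limit point along $\mathcal N$.
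\end{lemma}

\pf Fix $\theta\in\mathbb Q^d$, and put $v=\theta^\top\Sigma(x)\theta$ and $n_r=\lceil c^r\rceil$ with $c>1$. By Fact 1, (H.4) and the Borel--Cantelli lemma, almost surely,
\[
\max_{n\le n_r}\Big|\sum_j\theta_jD_{nj}(t_{n_r}x_j)\Big|\le(\sqrt v+o(1))(2k_{n_r}\log_2n_r)^{1/2}.
\]
For $n_{r-1}<n\le n_r$, Fact 2 shows that replacing $t_{n_r}$ by $t_n$ changes the normalized sum by $O(\sqrt{c-1})+o(1)$. Letting $c\downarrow1$ gives $\limsup|\theta^\top Y_n(x)|\le\sqrt v$.

Now let $v>0$, $c$ be large and $\eps$ be small. By (H.4), Kolmogorov's lower exponential bound applies. It shows that the observations $n_{r-1}<i\le n_r$ contribute more than $(1-\eps)\sqrt{(1-1/c)v}$ to $\theta^\top Y_{n_r}(x)$ with probability at least $r^{-1+\eps}$. These events are independent. A window of $\mathcal N$ beginning near $n_r$ contains about $r/\log r$ terms of the sequence, so $\sum_{n_r\in\mathcal N}r^{-1+\eps}=\infty$. By Fact 1, the contribution of the earlier observations is almost surely at most $\sqrt{v/c}+o(1)$ in absolute value.

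Hence $\limsup\theta^\top Y_n(x)=\sqrt v$, both along all integers and along $\mathcal N$. The two limit sets are therefore compact sets with convex hull $\mathcal K(x)$, and the lemma follows. \epf

Let $g(s)=s(1-s)$, and consider the following conditions.
\begin{description}
\item[(C)] $\C$ is twice continuously differentiable on $(0,1)^d$, and each $\dC_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. For some $\kappa\ge1$, all $j,l$ and all $u\in(0,1)^d$,
\[
\dC_j(u)\le K|u|^{\kappa-1},\qquad\Big|\frac{\partial^2\C(u)}{\partial u_j\partial u_l}\Big|\le\frac{K|u|^{\kappa-1}}{\sqrt{g(u_j)g(u_l)}}.
\]
\item[(H.5)] $\log k_n/\log_2n\to\infty$.
\end{description}
Under (C), put $p=t^{\kappa-1}$, $\mu=pk^{1/2}$ and $\bar t=\min(2t,1)$. Independent margins satisfy (C) with $\kappa=d$, and $\mu$ is then the sequence defined above.

The symbol $\En$ stands for any term which, for some nonrandom $\eta>0$, is almost surely $O(1+\mu^{1/2}k^{-\eta})$, uniformly in its arguments. For each $\delta>0$,
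\begin{equation}\label{neg}
\psi_n(K\mu k^{-\delta}+1/k)=\En,\qquad pL=\En.
\end{equation}
Indeed, by \eqref{psi} the first quantity is $O(1)$ when $\mu\le k^{\delta/2}$ and $O(\mu^{1/2}k^{-\delta/4}L)$ otherwise, while $pL\le\mu^{1/2}k^{-1/4}L$. Finally, let
\[
A_j(w):=S_j(w)-\dC_j(w)D_j(w_j).
\]

\begin{lemma}\label{dec}
Assume {\rm(C)} and {\rm(H.1)--(H.5)}, and fix $0<\delta<1/2$. Then $A_j(u)-A_j(v)=\En$ for $u,v\in[0,\bar t\,]^d$ with $u_j=v_j\le t$ and $|u-v|\le tk^{-\delta}$. Moreover, $R_n=\sum_jA_j+\En$ on $[0,t]^d$.
\end{lemma}

\pf \emph{Step 1: smoothness.} Let $\phi(s)=2\arcsin\sqrt s$, so that $\phi'=g^{-1/2}$ and $\sqrt g=\frac12\sin\phi$. From $g(s)^{-1/2}\le s^{-1/2}+(1-s)^{-1/2}$ we get
\begin{equation}\label{phi}
|\phi(s)-\phi(s')|\le4\min\big\{|s-s'|^{1/2},\ |s-s'|\,g(s')^{-1/2}\big\}.
\end{equation}
Put $\rho(u,v)=\max_l|\phi(u_l)-\phi(v_l)|$. On $[0,\bar t\,]^d$ we have $\dC_j\le Kp$ and
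\begin{equation}\label{lip}
\sqrt{g(u_j)}\,|\dC_j(u)-\dC_j(v)|\le Kp\,\rho(u,v).
\end{equation}
This is clear if $\sqrt{g(u_j)}\le\rho(u,v)$. Otherwise $g\ge g(u_j)/4$ between $u_j$ and $v_j$, and we integrate the second bound of (C) along the segment from $u$ to $v$, reaching boundary points by continuity. With $b(s)=\sqrt{ng(s)L}+L$, it follows that
\begin{equation}\label{key}
b(u_j)|\dC_j(u)-\dC_j(v)|=\begin{cases}O(pL)&\text{if }\rho(u,v)=O(\sqrt{L/n}),\\ O(\mu k^{-\delta/3})&\text{if }|u-v|\le tk^{-\delta}.\end{cases}
\end{equation}

\emph{Step 2: rectangles and margins.} Let $P$ be the law of $U_1$ and $\nu_n(B)=\#\{i\le n:U_i\in B\}-nP(B)$. We claim that almost surely, for large $n$,
\begin{equation}\label{rect}
|\nu_n(B)|\le K\psi_n(nP(B)+1/k)
\end{equation}
for all rectangles $B$ whose sides have endpoints in $[0,\bar t\,]\cup\{1\}$. For $N/2<n\le N=2^r$, use the grid made of $1$ and of the multiples of $1/(Nk_N)$ in $[0,\min(5t_N,1)]$. Since the margins are uniform, $B$ lies between two grid rectangles whose probabilities differ by at most $2d/(Nk_N)$. There are $O(k_N^{4d})$ grid rectangles. Apply Fact 1 to each, with $y=(4d+1)\log k_N$. The exceptional probability is $O(1/k_N)$, which is summable in $r$ by (H.5). This proves \eqref{rect}.

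In particular, for $s,s'\in[0,\bar t\,]\cup\{1\}$,
\begin{equation}\label{osc}
|D_j(s)-D_j(s')|\le K\big(\sqrt{n|s-s'|L}+L\big).
\end{equation}
As $D_j(0)=D_j(1)=0$, we get $|D_j|\le Kb$ on $[0,\bar t\,]$, and so $Q_j(t)\le\bar t$. Let $s\le t$ and $s'=Q_j(s)$. By \eqref{count}, $n|s-s'|\le Kb(s')$. Use the first bound of \eqref{phi} if $ng(s')\le L$, and the second otherwise. This gives the first inequality below, hence $b(s')\le Kb(s)$, hence the others:
\begin{equation}\label{marg}
|\phi(Q_j(s))-\phi(s)|\le K\sqrt{L/n},\qquad|D_j(s)|+n|I_j(s)|\le Kb(s)\le K\sqrt{kL}.
\end{equation}

\emph{Step 3: centering.} For $0\le q\le\min(Kp,1)$, set
\[
Z_j(I,w,q)=\nu_n(B_j(I,w))-q\,\nu_n(B_j(I,\one)).
\]
Since $P(B_j(I,w))=\int_I\dC_j(s,w_{-j})\,ds$, relations \eqref{count}, \eqref{key} and \eqref{marg} give
\begin{equation}\label{AZ}
A_j(w)=e_j(w_j)Z_j\big(I_j(w_j),w,\dC_j(w)\big)+O(pL)
\end{equation}
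for $w\in[0,\bar t\,]^d$ with $w_j\le t$. For $I\subset I_j(w_j)$, each of the following operations changes $Z_j(I,w,q)$ by $\En$.
\begin{description}
\item[(O.1)] Moving the coordinates $w_l$, $l\ne j$, by at most $tk^{-\delta}$ within $[0,\bar t\,]$. By \eqref{key}, each move adds or removes a rectangle $B$ with $nP(B)=O(\mu k^{-\delta/3})$, so \eqref{rect} and \eqref{neg} apply.
\item[(O.2)] Replacing $q$ by an admissible $q'$ with $n|I||q-q'|=O(\mu k^{-\delta/3})$. By \eqref{osc}, the change is $O(\sqrt{\mu k^{-\delta/3}L}+pL)$.
\item[(O.3)] Removing from one end of $I$ an interval of length $O(k^{1/2-\delta}/n)$. The first term of $Z_j$ loses a rectangle $B$ with $nP(B)=O(\mu k^{-\delta})$. The second changes by $O(\sqrt{\mu k^{-\delta}L}+pL)$.
\end{description}
The first assertion follows from \eqref{AZ}, (O.1) and (O.2). By \eqref{tel}, \eqref{key} and \eqref{marg}, $R_n(u)=\sum_jA_j(u^j)+O(pL)$. Since $|u^j-u|\le tk^{-\delta}$, the second assertion follows from the first. \epf

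Thus $A_j$ is rough in $u_j$ only, and the $d$ terms can be made large simultaneously. To quantify this, put
\[
\sigma_j^2=\dC_j(1-\dC_j),\qquad V_j(u)=\sigma_j^2(u)|D_j(u_j)|,\qquad\Psi_n(u)=\sum_j\psi_n(V_j(u)).
\]

\begin{proposition}\label{prop}
Assume {\rm(C)} and {\rm(H.1)--(H.5)}, and let $0<\eps<1/4$. Almost surely, uniformly in $u\in[0,t]^d$:
\begin{description}
\item[(a)] $|A_j(u)|\le(1+\eps)\psi_n(V_j(u))+\En$, and hence $|R_n(u)|\le(1+\eps)\Psi_n(u)+\En$;
\item[(b)] $\Delta_n\ge(1-2\eps)\Psi_n(u)-O(L^{3/2})-\En$;
\item[(c)] if $p\to0$, then $\Delta_n\ge(1-2\eps)\Psi_n(u)-\En$ whenever $D_j(u_j)\ge0$ for all $j$.
\end{description}
\end{proposition}

\pf (a) Let $1<c<2$ and $\lceil c^{r-1}\rceil<n\le N=\lceil c^r\rceil$. Consider the nonempty intervals $J\subset[0,\min(4t_N,1)]$ of length at most $k_N^{1/2+\delta}/N$ whose endpoints are multiples of $k_N^{1/2-\delta}/N$. Consider also the vectors $w_{-j}\in[0,\min(2t_N,1)]^{d-1}$ whose coordinates are multiples of $t_Nk_N^{-\delta}$. There are $O(k_N^{1/2+(d+2)\delta})$ pairs $(J,w_{-j})$.

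With $q=P(B_j(J,w))/|J|$, the summands of $Z_j(J,w,q)$ are centered, are bounded by $1$, and have variance $|J|q(1-q)$. Apply Fact 1 with $y=(1/2+(d+3)\delta)\log k_N$. The exceptional probability $O(k_N^{-\delta})$ is summable in $r$. So, if $\delta$ and $c-1$ are small enough, almost surely, for large $n$ and all pairs,
\begin{equation}\label{grid}
|Z_j(J,w,q)|\le(1+\eps)\psi_n\big(n|J|q(1-q)\big).
\end{equation}

Given $u$, round $u_{-j}$ down to a grid vector $w_{-j}$, and let $J$ be the largest grid interval contained in $I=I_j(u_j)$. By \eqref{marg}, the restriction on the length of $J$ is not binding. If there is no such interval, then $A_j(u)=\En$ by (O.3). Otherwise $n|I||q-\dC_j(u)|=O(\mu k^{-\delta/3})$ by \eqref{key}, and (O.1)--(O.3) give $|A_j(u)|=|Z_j(J,w,q)|+\En$. Also, $n|I|\le|D_j(u_j)|+Kk^{1/4}L$ by \eqref{count}, \eqref{osc} and \eqref{marg}. Thus $n|J|q(1-q)\le V_j(u)+O(\mu k^{-\delta/3})$. Now (a) follows from \eqref{grid}, the subadditivity of $\psi_n$ and \eqref{neg}.

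\medskip(b) and (c). Let $\delta=\eps/12$, and cut $[0,t]^d$ into $\lceil k^\delta\rceil^d$ equal cubes. By \eqref{osc} and \eqref{key}, on each cube $D_j$ oscillates by $O(k^{1/2-\delta/3})$ and $V_j$ by $O(\mu k^{-\delta/3})$. Let $T_1\times\dots\times T_d$ be a cube containing $u$, and let $w$ be its lowest corner. It is enough to find, for each $j$, a point $s_j\in T_j$ with
\begin{equation}\label{goal}
A_j(s_j,w_{-j})\ge(1-2\eps)\psi_n(V)-\En,\qquad V:=V_j(w),
\end{equation}
an extra error $O(L^{3/2})$ being allowed in (b). Indeed, Lemma \ref{dec} then gives the required lower bound for $R_n(s_1,\dots,s_d)$.

If $V\le\mu k^{-\delta/4}$, or $\psi_n(V)\le1/\eps$, or, in case (b), $V\le L^2$, then $s_j=w_j$ will do, by (a). Exclude these cases. Then $|D_j(w_j)|\ge k^{1/2-\delta/4}/K$. So $D_j$ and $e_j$ have the same constant sign on $T_j$, and this sign is positive in case (c).

Take $\lceil k^{1/2-2\delta}\rceil$ equally spaced points $s$ across $T_j$. By \eqref{marg}, the intervals $I_j(s)$ are disjoint. Condition on $U_{1j},\dots,U_{nj}$, on the event that \eqref{osc} and \eqref{marg} hold for this margin. The counts $|S_j(s,w_{-j})|$ are then independent. Each is a sum of $m=|\lceil D_j(s)\rceil|\ge k^{1/4}$ independent Bernoulli variables, with parameters $\dC_j(U_{ij},w_{-j})$ for $U_{ij}\in I_j(s)$.

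Suppose that the sign is positive, and let $q$ be the smallest of these parameters. The count stochastically dominates a binomial $(m,q)$ variable. By \eqref{key},
\[
mq=\dC_j(s,w_{-j})D_j(s)+O(pL),\qquad mq(1-q)=V+O(\mu k^{-\delta/3})\sim V.
\]
Define $x$ by $mq+x=\lceil mq+(1-2\eps)\psi_n(V)\rceil$. Then $x\le(1-\eps)\psi_n(V)$, so $Vh(x/V)\le(1-\eps)L/2$ by convexity. We now bound the quantity $H$ of Fact 3.

In case (b), $x/V\to0$, so that $H\sim x^2/(2V)\sim Vh(x/V)$. In case (c), $q\to0$ and $mq\sim V$. Since $h(z)/z^2$ decreases, the first term of $H$ is at most $(1+o(1))Vh(x/V)$. Since $h(-z)\le z^2$ on $[0,1]$, the second is $O(x^2/m)=O(qL+L^2/m)=o(L)$. In both cases $mq+x<m$ and $H\le(1-\eps+o(1))L/2$.

By Fact 3, each point $s$ therefore satisfies \eqref{goal}, with error $O(pL)$, with conditional probability at least $k^{-1/2+\eps/3}$. A negative sign occurs only in case (b). The same bound is then obtained by taking for $q$ the largest parameter and counting failures instead of successes.

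Hence all the points fail with conditional probability at most $\exp(-k^{\eps/6})$. By (H.5), this bound is summable over $j$, the cubes and $n$. The Borel--Cantelli lemma completes the proof. \epf

\subsection*{Proof of Theorem \ref{main}.}
Here $p=t^{d-1}$, and $\dC_j\le p$ on $[0,t]^d$, with equality at $t\one$. Lemma \ref{lil} applies with $\Sigma(x)={\rm diag}(x_1,\dots,x_d)$, and $\sum_j|y_j|\le\sqrt d$ on $\mathcal K(x)$. Using Fact 2 to pass from finite grids to the whole cube, we obtain almost surely
\begin{equation}\label{up}
\sup_{u\in[0,t]^d}\sum_j\dC_j(u)|D_j(u_j)|\le(d+o(1))\lambda_n.
\end{equation}
The vector $d^{-1/2}\one$ is an extreme point of $\mathcal K(\one)$. So any given rich set almost surely contains a subsequence along which
\begin{equation}\label{low}
\dC_j(t\one)D_j(t)\sim\lambda_n\quad\text{for all }j.
\end{equation}
Fact 2, applied to $\min(2k_n,n)$, also shows that $Q_j(t)\le2t$ for large $n$.

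\medskip\noindent\emph{Proof of} (iii). By the Borel--Cantelli lemma, $U_i\in[0,2t_i]^d$ for only finitely many $i$. Since $t_n\downarrow0$, the cube $[0,2t_n]^d$ eventually contains none of $U_1,\dots,U_n$. Then $R_n(u)=-\sum_j\dC_j(u)D_j(u_j)$ on the pavement, by \eqref{tel}. The result follows from \eqref{up} and \eqref{low}.

\medskip\noindent\emph{A bound for clusters.} The following estimate serves in both (i) and (ii). For $N=2^r$, let
\[
W=2+k_N^{-1/2}\max_j\max_{n\le N}\sup_{s\le4t_N}|D_{nj}(s)|.
\]
The variable $D_{nj}(s)$ is a martingale in $n$, and $D_{Nj}(s)/(1-s)$ is a martingale in $s$. Two applications of Doob's inequality show that each moment of $W$ stays bounded as $r\to\infty$. By \eqref{count}, almost surely for large $r$, $|I_j(s)|\le2Wk_N^{1/2}/N$ for $N/2<n\le N$ and $s\le t_n$.

Let $\mathcal A_r(\m)$ be the event that there are disjoint sets $G_1,\dots,G_d\subset\{1,\dots,N\}$, of sizes $m_1,\dots,m_d$, with the following property: the observations indexed by $G_j$ lie in $[0,4t_N]^d$, and their $j$th coordinates are within $2Wk_N^{1/2}/N$ of one another. We claim that
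\begin{equation}\label{cluster}
\PP(\mathcal A_r(\m))\le Kz_N(\m).
\end{equation}
Keep only those $j$ for which $k_N^{1/2}\mu_N^{m_j}<1$, and fix the corresponding sets $G_j$. Replacing their observations by independent copies turns $W$ into a variable $W'$ with the same law, independent of these observations. Each $D_{nj}$ changes by at most $\sum_l m_l$, so $W\le2W'$. Conditioning on $W'$ and summing over the choices of the sets bounds the probability by
\[
K\,\EE\big(W^{m_1+\dots+m_d}\big)\prod_{j\text{ kept}}N^{m_j}\,t_N^d\,\big(t_N^{d-1}k_N^{1/2}/N\big)^{m_j-1}.
\]
As $Nt_N^d=k_N^{1/2}\mu_N$, this gives \eqref{cluster}.

\medskip\noindent\emph{Proof of} (ii). Since $\mu_n=k_n^{d-1/2}n^{1-d}$, the condition $\bar a<a_d$ means that $\mu_n\le n^{-\eta}$ for some $\eta>0$. The series $\sum_nz_n(\m)/n$ and $\sum_rz_{2^r}(\m)$ converge or diverge together. They converge as soon as some $m_j$ is large. They diverge for $\m=(1,0,\dots,0)$, because then $z_n(\m)=\min(1,nt_n^d)$ and $\sum_r2^rt_{2^r}^d=\infty$. Thus $1\le M<\infty$. By \eqref{tel} and \eqref{up}, $\Delta_n=\Gamma_n+o(1)$ almost surely, where
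\[
\Gamma_n:=n\sup_{u\in[0,t]^d}|\C_n(u)-\T_n(u)|
\]
is an integer.

Suppose that $\Gamma_n>M$ for some large $n\in(2^{r-1},2^r]$. Then, for some $u$, there are $M+1$ distinct observations in the symmetric difference of $\prod_j[0,u_j]$ and $\prod_j[0,Q_j(u_j)]$. Each has its $j$th coordinate in $I_j(u_j)$ for some $j$. So $\mathcal A_r(\m)$ occurs for some $\m$ with sum $M+1$. By \eqref{cluster} and the definition of $M$, this happens only finitely often.

For the converse, fix $\m$ with sum $M$ and divergent series, and let $n=2^r$. For $G\subset\{1,\dots,n\}$, put $D_l^G(s)=\sum_{i\in G}(s-\ind\{U_{il}\le s\})$. Call $G$ \emph{$\beta$-regular} if $|D_l^G(s)|\le\beta\sqrt k$ for all $l$ and all $s\le2t$. By Doob's inequality, we can fix $\beta$ so that each $G$ is $(\beta-1)$-regular with probability at least $1/2$. Split the integers of $(n/2,n]$ into groups $G_0,\dots,G_d$ whose sizes differ by at most one.

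Let $\tau=\sqrt k/n$. For $1\le j\le d$, consider the disjoint boxes $B_j((s,s+\tau],\frac t2\one)$, where $s$ runs over the multiples of $\tau$ in $[t/2,t]$. If $m_j\ge1$, let $\zeta_j$ be the number of $m_j$-subsets of $G_j$ whose observations all fall in one of these boxes. Let $E_j$ be the event that $G_j$ is $\beta$-regular and, if $m_j\ge1$, that $\zeta_j\ge1$. We have
\[
\EE\zeta_j\asymp k^{1/2}\mu^{m_j},\qquad\EE\zeta_j^2\le(\EE\zeta_j)^2+K\EE\zeta_j,\qquad\EE(\zeta_j\ind_{E_j})\ge\tfrac12\EE\zeta_j.
\]
The second relation holds because two overlapping subsets must use the same box, and $\mu\le1$. For the third, replace the observations of a given subset by independent copies. The modified group is $(\beta-1)$-regular with probability at least $1/2$, independently of these observations, and $G_j$ is then $\beta$-regular. The Cauchy--Schwarz inequality now gives $\PP(E_j)\ge\min(1,k^{1/2}\mu^{m_j})/K$. This is also true if $m_j=0$.

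Let $E_0$ be the event that $D_l^{G_0}>((d+1)\beta+2)\sqrt k$ on $[t/2,2t]$ for all $l$. The tail empirical processes $k^{-1/2}D_l^{G_0}(t\,\cdot)$ converge jointly in law on $[0,2]$ to independent Wiener processes with variance parameter $1/(2d+2)$. Hence $\PP(E_0)\ge1/K$.

The events $\mathcal F_r=E_0\cap\dots\cap E_d$ are independent for different $r$, and $\PP(\mathcal F_r)\ge z_{2^r}(\m)/K$. Let $\mathcal F_r'$ be the event that $\mathcal F_r$ occurs and $\{1,\dots,n/2\}$ is $\beta$-regular. Then $\PP(\mathcal F'_r)\ge\PP(\mathcal F_r)/2$, so that
\[
\sum_r\PP(\mathcal F_r')=\infty,\qquad\PP(\mathcal F_r'\cap\mathcal F_{r'}')\le4\,\PP(\mathcal F_r')\PP(\mathcal F_{r'}')\quad(r\ne r').
\]
By the lemma of \cite{KS}, $\mathcal F_r'$ occurs infinitely often with probability at least $1/4$.

On $\mathcal F_r'$, we have $D_j\ge2\sqrt k$ on $[t/2,2t]$. So $\T_{nj}(s+\tau)<s$, that is $Q_j(s)>s+\tau$, for $s\in[t/2,t]$. Take for $u_j$ the left endpoint $s$ of a box holding $m_j$ observations, or $u_j=t$ if $m_j=0$. Then $S_j(u^j)\ge m_j$ for all $j$, and $\Gamma_n\ge M$ by \eqref{tel}. Since $\Gamma_n$ is a symmetric function of $U_1,\dots,U_n$, the Hewitt--Savage law shows that $\Gamma_n\ge M$ infinitely often with probability one.

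\medskip\noindent\emph{Proof of} (i). As in (iii), the cube $[0,2n^{-3/4}]^d$ is eventually empty. So, along the integers with $k_n\le n^{1/4}$, we have $\Delta_n=O(\lambda_n)=o(\psi_n(\lambda_n))$. Replacing $k_n$ by $\max(k_n,n^{1/4})$ therefore changes neither the hypotheses nor the upper limit. We may thus assume that $k_n\ge n^{1/4}$, and (H.5) holds.

By \eqref{psi}, $\En=O(1)+o(\psi_n(\lambda_n))$. Proposition \ref{prop}(a), the concavity of $\psi_n$ and \eqref{up} give, for every $\eps>0$,
\[
\Delta_n\le(d+\eps)\psi_n(\lambda_n)+O(1).
\]
This proves the upper bound along subsequences on which $\psi_n(\lambda_n)\to\infty$.

Consider next a subsequence on which $\psi_n(\lambda_n)\to\varrho<\infty$. Then $\lambda_n\to0$ by \eqref{psi}, and the equation defining $\psi_n$ reads
\[
L/2=\psi_n(\lambda_n)\log(1/\lambda_n)+O(1).
\]
As $\log(1/\lambda_n)=O(L)$, we get $\varrho>0$ and
\begin{equation}\label{rho}
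\mu=k^{-1/(2\varrho)+o(1)}.
\end{equation}
With $m=\lfloor\varrho\rfloor+1$, it follows that $k^{1/2}\mu^m\le n^{-\eta}$ on this subsequence, for some rational $\eta>0$. Apply \eqref{cluster} to vectors $\m$ with a single nonzero entry. It shows that almost surely, for all $m$ and all rational $\eta>0$, and for all large $n$ with $k^{1/2}\mu^m\le n^{-\eta}$, each count $|S_j(u^j)|$ is smaller than $m$. By \eqref{tel} and \eqref{up}, $\Delta_n\le d\lfloor\varrho\rfloor+o(1)$ on the subsequence. The upper bound is proved.

Finally, $\bar a\ge a_d$ provides integers $N_l\to\infty$ with $\mu_{N_l}\ge N_l^{-o(1)}$. For $n\ge N$ we have $\mu_n\ge\mu_N(N/n)^{d-1}$. Hence $\mu_n\ge n^{-o(1)}$ along the rich set $\mathcal N$ of the integers in $\bigcup_l[N_l,N_l^{1+1/\log_2N_l}]$. This excludes \eqref{rho}, so $\psi_n(\lambda_n)\to\infty$ along $\mathcal N$. On the subsequence of $\mathcal N$ given by \eqref{low}, all $D_j(t)$ are positive and $\Psi_n(t\one)\sim d\,\psi_n(\lambda_n)$. Proposition \ref{prop}(c) gives the lower bound. \epf

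\subsection{General case}\label{s23}
The three regimes persist when the copula resembles the product copula near the origin.

\begin{theorem}\label{dens}
Suppose that {\rm(C)} holds with $\kappa=d$, and that $\C$ has a bounded density which tends to $c_0>0$ at the origin. Then Theorem \ref{main} holds with $\lambda_n$ replaced by $c_0\lambda_n$.
\end{theorem}

\pf Apart from (C), independence was used in three ways. First, we used the size of $\dC_j$. Now $\dC_j\le(c_0+o(1))p$ on the pavement and $\dC_j(t\one)\sim c_0p$, which accounts for the factor $c_0$. Second, we used that subsets of $[0,4t]^d$ have probabilities comparable to their volumes. This is still true. Third, we used that $\Sigma(x)$ is diagonal and that the limiting Wiener processes are independent. Both follow from $\PP(U_{1j}\le2t,U_{1l}\le2t)=O(t^2)$ for $j\ne l$. \epf

For $d=2$, this covers every copula that is twice continuously differentiable on $[0,1]^2$ and has positive density at the origin.

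The next result allows tail dependence. With $\kappa=1$, condition (C) follows from Conditions 2.1 and 4.1 of \cite{Se12}.

\begin{theorem}\label{gen}
Assume {\rm(C)} and {\rm(H.1)--(H.3)}, and let $\mu_n=t_n^{\kappa-1}k_n^{1/2}$. Suppose that $\log\mu_n/\log_2n\to\infty$. Suppose also that, for each $x\in(0,1)^d$, the limit $\Sigma(x)$ of Lemma \ref{lil} and the limits $\omega_j(x)=\lim_nt_n^{1-\kappa}\sigma_j^2(t_nx)$ exist. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{\Delta_n}{(\mu_n\log k_n)^{1/2}(\log_2n)^{1/4}}=2^{1/4}\sup_{x\in(0,1)^d}\ \max_{y\in\mathcal K(x)}\ \sum_{j=1}^d\sqrt{\omega_j(x)|y_j|}.
\]
\end{theorem}

\pf Since $\mu\le k^{1/2}$, (H.4) and (H.5) hold. Moreover $L^{3/2}+\En=o(\mu^{1/2})$, and $\psi_n(V)=\sqrt{VL}+O(L)$. By parts (a) and (b) of Proposition \ref{prop}, the left side equals $2^{1/4}\limsup_n\sup_{x\in[0,1]^d}f_n(x)$, where
\[
f_n(x)=\sum_j\big\{p^{-1}\sigma_j^2(tx)\,|Y_{nj}(x_j)|\big\}^{1/2}.
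\]
The functions $p^{-1}\sigma_j^2(tx)$ are uniformly bounded. By \eqref{phi} and \eqref{lip}, they are equicontinuous on $\{x:g(tx_j)\ge\eta t\}$ for each $\eta>0$. Off this set, $|Y_{nj}(x_j)|\le K\sqrt\eta+o(1)$ by Fact 2, used with $k_n=n$ when $tx_j$ is close to $1$. So $\{f_n\}$ is almost surely asymptotically equicontinuous, and it suffices to consider finite grids of $(0,1)^d$.

At a fixed $x$, the function $y\mapsto\sum_j\sqrt{\omega_j(x)|y_j|}$ is nonnegative and positively homogeneous. It therefore attains its maximum over the ellipsoid $\mathcal K(x)$ at an extreme point. By Lemma \ref{lil}, this maximum equals $\limsup_nf_n(x)$. \epf

\begin{remark}{\rm
The bivariate Clayton copula with parameter $\theta>0$ satisfies (C) with $\kappa=1$; see \citet[Example 2.6]{BP}. Let $\gamma=0$ and $\Lambda(x)=(x_1^{-\theta}+x_2^{-\theta})^{-1/\theta}$. Then $\omega_j=g(\partial\Lambda/\partial x_j)$, $\Sigma_{jj}=x_j$ and $\Sigma_{12}=\Lambda$. Under (H.5), the exact order of $\Delta_n$ is thus $k_n^{1/4}(\log k_n)^{1/2}(\log_2n)^{1/4}$, with no transition at any power of $n$. Unlike Theorems \ref{main} and \ref{dens}, Theorem \ref{gen} does not cover sequences $k_n$ bounded by a power of $\log n$.}
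\end{remark}

\subsection{Application to two independent margins}\label{s24}
Let $d=2$ and $\C(u,v)=uv$, so that $\lambda_n=n^{-1}k_n^{3/2}(\log_2n)^{1/2}$. Since $h^{-1}(y)\sim\sqrt{2y}$ as $y\to0$ and $h^{-1}(y)\sim y/\log y$ as $y\to\infty$,
\[
\psi_n(\lambda_n)\sim\begin{cases}(\lambda_nL)^{1/2}&\text{if }\lambda_n/L\to\infty,\\ c\,h^{-1}(1/(2c))\,L&\text{if }\lambda_n/L\to c\in(0,\infty),\\ L/\{2\log(L/\lambda_n)\}&\text{if }\lambda_n/L\to0.\end{cases}
\]
If $k_n=n^a$ with $a<2/3$, the series $\sum_nz_n(\m)/n$ diverges exactly when $m_1,m_2\le a/(2-3a)$. Theorem \ref{main} therefore takes the following form.

\begin{corollary}
For $k_n=n^a$ we have, almost surely,
\[
\begin{array}{ll}
\displaystyle\limsup_{n\to\infty}\frac{\Delta_n}{n^{3a/4-1/2}(\log n)^{1/2}(\log_2n)^{1/4}}=2\sqrt a&\text{if }2/3<a<1,\\[12pt]
\displaystyle\limsup_{n\to\infty}\frac{\log_2n}{\log n}\,\Delta_n=\frac23&\text{if }a=2/3,\\[12pt]
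\displaystyle\limsup_{n\to\infty}\Delta_n=2\Big\lfloor\frac a{2-3a}\Big\rfloor&\text{if }1/2\le a<2/3,\\[12pt]
\displaystyle\limsup_{n\to\infty}\frac{\Delta_n}{n^{3a/2-1}(\log_2n)^{1/2}}=2&\text{if }0<a<1/2.
\end{array}
\]
\end{corollary}

Odd values of $M$ occur near the jumps of this staircase. If $k_n=n^{1/2}(\log n)^{-c}$ for large $n$, the series test gives $\limsup\Delta_n=2$ for $c\le1/4$ and $\limsup\Delta_n=1$ for $1/4<c\le1/2$. For $c>1/2$, case (iii) applies.

We close by evaluating the left side of \eqref{BZ}. For the whole square, $k_n=n$, compare \cite{D09}.

\begin{corollary}
Under {\rm(H.1)--(H.3)} with $\gamma>0$, almost surely,
\[
\limsup_{n\to\infty}\frac{\Delta_n}{k_n^{1/4}(\log n)^{1/2}(\log_2n)^{1/4}}=\begin{cases}2\gamma^{1/2}(1-\gamma)^{3/4},&\gamma\le1/2,\\2^{-1/2}\gamma^{-1/4},&\gamma>1/2.\end{cases}
\]
\end{corollary}

\pf Apply Theorem \ref{gen} with $\kappa=1$. Here $\omega_1(x)=g(\gamma x_2)$, $\omega_2(x)=g(\gamma x_1)$ and $\Sigma(x)=\gamma^{-1}{\rm diag}(g(\gamma x_1),g(\gamma x_2))$. The maximum over $\mathcal K(x)$ increases with $g(\gamma x_1)$ and $g(\gamma x_2)$, whose common supremum is $g_*=g(\min(\gamma,1/2))$. The maximum of $|y_1|^{1/2}+|y_2|^{1/2}$ on the unit disc is $2^{3/4}$. The constant is therefore $2g_*^{3/4}\gamma^{-1/4}$. \epf

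\end{document}
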